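# The Bit Complexity of Distributed PCA and Mixture Learning with Weak Local Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many bits must be communicated to find a principal component that no single machine can find alone. Each machine holds $n\ge d$ samples from $\mathcal N(0,I_d+\theta uu^\top)$, and the local signal-to-noise ratio $\lambda=n\theta^2/d$ is bounded by a constant less than $1$. Estimating $u$ with squared error $\varepsilon$ then takes $\Theta\big(\frac d\lambda(\log d+\frac1\varepsilon)\big)$ bits in total. The lower bound allows any number of machines, any number of rounds and unlimited local computation. Its logarithmic term is needed even to beat a random guess by a polynomial factor. For a fixed number of machines, the cost jumps from $\Theta(d)$ to $\Theta(d\log d)$ exactly at the local spectral threshold $\lambda=1$. The same formula holds for symmetric two-component Gaussian mixtures when $\lambda$ is below an absolute constant. The proof tracks a virtual score, built from slightly denoised data, that charges each bit against the information already public.

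## 1 Introduction

Principal component analysis (PCA) is often run on data spread over many machines, where communication is the scarce resource. If each machine can find the leading direction alone, one exchange of local eigenvectors suffices. Collaboration matters most in the opposite case. There each machine lies below the spectral threshold of Baik, Ben Arous and Péché (2005), and only the pooled data reveal the direction.

The standard algorithm for this case is the power method. Its random start has squared overlap about $1/d$ with the truth, and each iteration improves this by a constant factor. It therefore exchanges $d$-dimensional vectors for about $\log d$ iterations before making visible progress.

Is this cost necessary? Machines could compute more between messages, send very short messages early on, or recruit more machines. Already for two machines, the gap is between the $d$ bits needed to write down the answer and the $d\log d$ bits of a quantized power method. To our knowledge, no lower bound beyond $\Omega(d)$ was known in that case. A lower bound on rounds would not settle the question, since a round may consist of one bit.

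We show that the logarithmic factor is necessary for every protocol. We also find the right dependence on the signal strength, the local sample size and the accuracy.

**Notation:** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $x^+=\max\{x,0\}$. Scalar functions act on vectors coordinatewise. Logarithms are natural. Gradients in $u$ are taken on the unit sphere $\mathbb S^{d-1}$. Unless stated otherwise, $c,C>0$ depend only on the constant $\lambda_*$ introduced below, and $d$ exceeds such a constant.

### 1.1 Statistical Model

There are $m$ machines and an unknown $u\in\mathbb S^{d-1}$. Machine $i$ holds $X_i\in\mathbb R^{n\times d}$. All rows are independent copies of
$$x=\sqrt\theta\,z\,u+w,\qquad w\sim\mathcal N(0,I_d),\tag{1}$$
where $z$ is latent and independent of $w$. The local signal-to-noise ratio is
$$\lambda=n\theta^2/d .$$

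**Spiked covariance case:** $z\sim\mathcal N(0,1)$, so $x\sim\mathcal N(0,I+\theta uu^\top)$.

**Symmetric mixture case:** $z$ is uniform on $\{-1,1\}$, so the cluster centers are $\pm\sqrt\theta u$.

**Protocols:** Machines write bits on a public blackboard. The blackboard determines the next speaker, whose bit may depend arbitrarily on its data, the blackboard, and private or public coins. After at most $B$ bits, a unit vector $\hat u$ is computed from the blackboard. Protocols with a central server are a special case.

Let $B^*(\varepsilon)$ be the least $B$ for which some protocol achieves $\langle\hat u,u\rangle^2\ge1-\varepsilon$ with probability at least $1/2$, for every $u$. In the lower bounds, $u$ is uniform on the sphere.

**Baselines:** *Pooled PCA* ignores communication and has error of order $1/(m\lambda)$ in our regime. *One-shot averaging* sends one vector per machine. The *power method* synchronizes after every matrix-vector product.

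### 1.2 Main Contributions

**Algorithm:** Algorithm 1 is a power method with random rounding. It uses $O(\frac d\lambda(\log d+\frac1\varepsilon))$ bits and, up to a constant, no more samples than pooled PCA. Its ingredients are standard. Our main contribution is the matching lower bound.

**Spiked covariance:** If $n\geq d$ and $\lambda\le\lambda_*<1$, reaching squared overlap $\rho$ requires
$$B\ge c\,\frac d\lambda\,\log\frac{\rho d}{C\log(d/\lambda)}$$
bits (Theorem 2.5). This leads to $B^*(\varepsilon)\asymp\frac d\lambda(\log d+\frac1\varepsilon)$ (Theorem 2.6). The threshold $\lambda=1$ is sharp (Corollary 2.7).

**Symmetric mixtures:** Both theorems hold for mixtures when $\lambda_*$ is a small absolute constant (Theorem 3.2).

**Proof Techniques:** We show that, in an amortized sense, one bit multiplies the public information about $u$ by at most $1+C\lambda/d$. Two things make this difficult.

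- Machines reuse their data, so a late bit can unlock a long earlier message.
- The speed of learning depends on both $u$ and the transcript.

We handle the first with a martingale built from virtual data, whose total variance is at most $CB$. We handle the second by applying the logarithmic Sobolev inequality to a protocol stopped at a random time that depends on $u$.

### 1.3 Related Works

**Distributed PCA:** Fan et al. (2019) analyze one-shot averaging. Garber, Shamir and Srebro (2017) and Chen et al. (2022) give multi-round methods, and count exchanged vectors rather than bits. Alimisis et al. (2021) give a quantized gradient method. Boutsidis, Woodruff and Zhong (2016) study the communication cost of worst-case low-rank approximation in Frobenius norm. At constant relative error, every direction meets that guarantee in model (1). Our algorithm combines the noisy power method (Hardt and Price, 2014) with unbiased rounding (Alistarh et al., 2017).

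**Communication lower bounds in statistics:** Zhang et al. (2013) and Braverman et al. (2016) treat Gaussian mean estimation. Lower bounds for sparse correlations, tensor PCA and other planted structures are due to Dagan and Shamir (2018), Dudeja and Hsu (2024) and Garg et al. (2026). We borrow two ideas from this area. Barnes, Han and Özgür (2020) bound the Fisher information of a transcript by its length. Aras et al. (2019) pass from Fisher information to mutual information through logarithmic Sobolev inequalities. Used directly, the Fisher information bound gives only our $1/\varepsilon$ term.

**Restricted models:** Simchowitz, El Alaoui and Recht (2018) prove that PCA needs $\Omega(\log d)$ matrix-vector queries, using truncated likelihood ratios to show that information grows at most geometrically. Theirs is the closest earlier argument. Kacham and Woodruff (2023) prove a round lower bound for general linear measurements. Neither result covers nonlinear messages or counts bits.

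**Organization.** Section 2 treats PCA and explains the proof. Section 3 treats mixtures. Complete proofs are in Appendices A–C.

> **Algorithm 1: Quantized power method**
>
> Machine $i$ forms $M_i=(X_i^\top X_i/n-I)/\theta$, and replaces it by $0$ if $\|M_i\|>C/\sqrt\lambda$.
>
> `Step`$(v,m',\zeta)$: Each machine $i\le m'$ rounds the coordinates of $M_iv$, independently and without bias, to neighboring multiples of $\zeta\sqrt{m'/d}$. It writes the resulting integers in signed unary. The step returns the normalized average of these $m'$ vectors.
>
> 1. Draw $v$ uniformly from the sphere with public coins.
> 2. Repeat $\lceil C\log d\rceil$ times: $v\leftarrow$ `Step`$(v,\lceil C/\lambda\rceil,c)$.
> 3. Output $\hat u=$ `Step`$(v,\lceil C/(\lambda\varepsilon)\rceil,\sqrt\varepsilon/10)$.

## 2 Bit complexity of spiked PCA

Throughout this section $z\sim\mathcal N(0,1)$, and we assume the following.

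**Assumption 2.1 (Weak local signal).** $n\ge d$ and $e^{-\sqrt d}\le\lambda\le\lambda_*$, where $\lambda_*<1$ is a constant.

The lower limit on $\lambda$ is used only for union bounds. The assumption implies $\theta<1$.

Fix a protocol with $B$ bits. By averaging, we may fix its public coins. We pad every transcript to length $B$ and delete transcripts of probability zero. The machines are exchangeable, so we may number them in the order in which they first speak, and assume $m\le B$.

Let $\Pi_r$ denote the first $r$ bits, and let $i_r$ be the speaker of bit $r$. For a partial transcript $\pi$, put $p_\pi(u)=\mathbb P(\pi\mid u)$ and $\bar p_\pi=\mathbb E\,p_\pi(u)$. We measure progress by the information density
$$\ell_r=\log\big(p_{\Pi_r}(u)/\bar p_{\Pi_r}\big),\qquad \ell_0=0 .$$

**Virtual data and the virtual score.** Choose $\sigma,\tau>0$ with $\sigma^4=(1+\lambda_*)/2$ and $\sigma^2+\tau^2=1$. Generate the data in two stages:
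$$X_i=\sigma Y_i+\tau W_i .$$
Here $Y_i$ follows model (1) with strength $\vartheta=\theta/\sigma^2$, and the $W_i$ are independent standard Gaussian matrices. No machine sees $Y_i$. Its signal-to-noise ratio $\lambda'=n\vartheta^2/d$ satisfies
$$\lambda'\le2\lambda,\qquad\lambda'\le\lambda_*':=2\lambda_*/(1+\lambda_*)<1 .$$

Let $\mathcal F_r$ be the $\sigma$-field generated by $u$, $Y=(Y_i)_i$ and $\Pi_r$. Define
$$Z_{r,i}=\frac\sigma\tau\,\mathbb E[W_i\mid\mathcal F_r],\qquad D_r=Z_{r,i_r}-Z_{r-1,i_r},\qquad S_r=\sum_iZ_{r,i}^\top\,\psi(Y_iu),$$
where $\psi(x)=\vartheta x/(1+\vartheta)$. We call $S_r$ the *virtual score*.

**Lemma 2.2 (Budget).** On the event $\{i_r=i\}$, the matrix $D_r$ is a function of $(Y_i,\Pi_r)$ alone. The process $S_r$ is an $\mathcal F_r$-martingale with $S_0=0$ and increments $\Delta S_r=D_r^\top\psi(Y_{i_r}u)$. Moreover,
$$|\nabla\ell_r|^2\le\mathbb E\big[|S_r|^2\mid u,\Pi_r\big],\qquad\sum_{r=1}^B\mathbb E\|D_r\|_F^2\le CB,\qquad\mathbb E\|D_r\|_F^8\le CB^4 .$$

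A single $D_r$ can be large, for example when a bit reveals the key to an earlier message. Only the total is constrained.

For the next two lemmas, fix $N\in[d,\,de^{2\sqrt d}]$ with $B\le N^2$, and put $K=41\log N$.

**Lemma 2.3 (Single-bit progress).** There are random variables $\mathrm{err}_r\ge0$ with $\sum_r\mathbb E\,\mathrm{err}_r\le1$ such that
$$|\Delta S_r|^2\le C\lambda\,\|D_r\|_F^2\,\min\{\ell_{r-1}^++K,\ d\}+\mathrm{err}_r .$$

**Proof Sketch.** The increment is large only if $D_r$ is aligned with $\psi(Y_iu)$. But $D_r$ is determined by $Y_i$ and the blackboard. Since $Y_i$ is below the spectral threshold, it does not help in choosing an aligned direction: given $Y_i$, each linear functional of $\psi(Y_iu)$ has Gaussian tails at scale $\sqrt\lambda$, up to a polynomial factor. The blackboard changes these probabilities by a factor of about $e^{\ell_{r-1}}$ at most. This is why we use virtual data. The corresponding matrix for the true score depends on $u$, and the argument would not apply to it.

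**Summing over scales.** A successful protocol must drive $\ell_r$ through every level between $K$ and $\rho d/4$. The next lemma says that reaching level $\Lambda$ requires score variance of order $d\Lambda$, accumulated while $\ell_r$ is still essentially below $\Lambda$.

**Lemma 2.4 (Crossing a level).** Suppose $\mathbb P(\langle\hat u,u\rangle^2\ge\rho)\ge1/2$. Then for every $\Lambda\in[K,\rho d/4]$,
$$\sum_{r=1}^B\mathbb E\Big[|\Delta S_r|^2\min\{1,e^{\Lambda-\ell_{r-1}}\}\Big]\ge\frac{d\Lambda}{32}.$$

Below level $\Lambda$, a unit of budget buys variance at most $C\lambda\Lambda$ by Lemma 2.3. So each doubling of $\Lambda$ costs about $d/\lambda$ bits on average. Integrating against $d\Lambda/\Lambda^2$ makes this precise and charges each bit only a bounded amount.

**Theorem 2.5 (Weak recovery).** Under Assumption 2.1, for any number of machines, every protocol with $\mathbb P(\langle\hat u,u\rangle^2\ge\rho)\ge1/2$ satisfies
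$$B\ge c\,\frac d\lambda\,\log\frac{\rho d}{C\log(d/\lambda)} .$$

For example, if $\lambda\ge1/\mathrm{poly}(d)$, then squared overlap $d^{-0.99}$ already costs $\Omega(d\log d/\lambda)$ bits. A random guess has squared overlap about $d^{-1}$.

**Theorem 2.6 (Bit complexity).** Suppose Assumption 2.1 holds, $e^{-\sqrt d}\le\varepsilon\le1/2$ and $m\ge C/(\lambda\varepsilon)$. Then
$$B^*(\varepsilon)\asymp\frac{d^2}{n\theta^2}\Big(\log d+\frac1\varepsilon\Big).$$
Algorithm 1 attains this bound with success probability at least $0.9$. The lower bound holds for every $m$.

### 2.1 Comparisons to Baselines

Matching the error of pooled PCA up to a constant costs $\Theta(md+d\log d/\lambda)$ bits. Any protocol that uses $O(d)$ bits per machine, one-shot or not, needs $m\ge c\log d/\lambda$ machines for constant accuracy. That is $\log d$ times more data than pooled PCA needs. Unlimited local computation saves only a constant factor in bits over Algorithm 1, which synchronizes after every product.

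The picture changes once a single machine crosses the threshold.

**Corollary 2.7 (Phase transition).** Fix $m\ge2$ and $\theta>0$, and let $d\to\infty$ with $n/d\to\alpha>1$, so that $\lambda\to\lambda_\infty=\alpha\theta^2$. For every sufficiently small constant $\rho>0$, the number of bits needed to reach squared overlap $\rho$ with probability $1/2$ is
$$\Theta(d\log d)\ \text{ if }\ 1/m<\lambda_\infty<1,\qquad\qquad\Theta(d)\ \text{ if }\ \lambda_\infty>1 .$$
Here the constants may depend on $m,\theta,\alpha$ and $\rho$.

## 3 Bit complexity of symmetric mixtures

Now let $z$ be uniform on $\{-1,1\}$. The construction of Section 2 is unchanged, except that
$$\psi(x)=\sqrt\vartheta\tanh(\sqrt\vartheta\,x).$$
The local posterior is no longer the exponential of a quadratic form. We control it by a curvature bound, which needs a stronger assumption.

**Assumption 3.1 (Weak local signal).** Assumption 2.1 holds with $\lambda_*$ a sufficiently small absolute constant.

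**Theorem 3.2 (Bit complexity).** Under Assumption 3.1, Lemmas 2.2–2.4 and Theorems 2.5 and 2.6 hold for the symmetric mixture.

The lower bound applies in particular to distributed versions of Lloyd's algorithm and EM, with any initialization, any compression and any number of local steps.

## 4 Conclusion

Below the local spectral threshold, finding a weakly correlated direction costs $\Theta(d\log d/\lambda)$ bits, and error $\varepsilon$ adds a term of order $d/(\lambda\varepsilon)$. Three questions remain. We have not found the leading constant. For mixtures, we have not reached the threshold $\lambda=1$. Finally, our characterization assumes $n\ge d$, and we do not determine the complexity for $n\ll d$.

## A Proofs of the lower bounds in Section 2

### A.1 Technical Lemmas

We use Gaussian concentration, the Sudakov–Fernique inequality and the Berry–Esseen theorem in their standard forms. For uniform $u$ and a fixed unit vector $v$, we use the cap bound
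$$\mathbb P(\langle u,v\rangle^2\ge\rho)\le2e^{-\rho d/2}.\tag{2}$$
We also need three published results.

**Lemma A.1 (Bakry–Émery criterion; Bakry et al., 2014).** Let $d\ge8$. Let $\nu\propto e^\Phi$ be a probability measure on $\mathbb S^{d-1}$, where $\Phi$ is smooth with spherical Hessian at most $(d/4)I$. Then, for every smooth $f>0$,
$$\mathrm{Ent}_\nu(f)\le\frac1d\int\frac{|\nabla f|^2}f\,d\nu .$$
Also, every $L$-Lipschitz $F$ satisfies $\mathbb E_\nu e^{t(F-\mathbb E_\nu F)}\le e^{t^2L^2/d}$ for all $t\in\mathbb R$.

The curvature lower bound here is $d-2-d/4\ge d/2$.

**Lemma A.2 (Vershynin, 2018).** Let $x_1,\dots,x_k$, with $k\ge d$, follow either case of model (1) with $\theta\le1$. With probability at least $1-2e^{-d}$,
$$\Big\|\frac1k\sum_jx_jx_j^\top-I-\theta uu^\top\Big\|\le C\sqrt{d/k},$$
where $C$ is absolute. Also, the least singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt n-2\sqrt d$ with probability at least $1-e^{-d/2}$.

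**Lemma A.3 (Marchenko and Pastur, 1967; Bai and Yin, 1988).** Let $G$ be an $n\times d$ standard Gaussian matrix, with $d\to\infty$ and $d/n\to\gamma\in[0,1]$. The spectral distribution of $(G^\top G-nI)/\sqrt{nd}$ converges weakly in probability to a law $\mu_\gamma$ on $[\sqrt\gamma-2,\sqrt\gamma+2]$, and
$$\int\frac{d\mu_\gamma(\eta)}{\sqrt\gamma+t+t^{-1}-\eta}=\frac t{1+t\sqrt\gamma}\qquad(0<t<1).$$

### A.2 The local posterior

This is the only place where the lower bound uses the spectral threshold.

**Lemma A.4.** There is a set $\mathcal G$ of matrices with $\mathbb P(Y_i\notin\mathcal G)\le e^{-cd}$ such that every $y\in\mathcal G$ satisfies $\|y\|\le C\sqrt n$ and
$$\mathbb E\Big[\exp\big(c\,|D^\top\psi(yu)|^2/\lambda'\big)\ \Big|\ Y_i=y\Big]\le d\qquad\text{whenever }\|D\|_F\le1 .$$

*Proof.* Drop the index $i$. Put $\gamma=d/n$ and $H=(Y^\top Y-nI)/\sqrt{nd}$, and let $\eta_j$ be the eigenvalues of $H$. The posterior density of $u$ is proportional to
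$$\exp\big(\tfrac12db\,u^\top Hu\big),\qquad b=\frac{\sqrt{\lambda'}}{1+\sqrt{\lambda'\gamma}}\le1 .$$
Set $t=(1+\sqrt{\lambda_*'})/2$, $\ \delta=(t+t^{-1}-2)/2>0$ and $x_*=\sqrt\gamma+2+2\delta\le3.5$.

*Step 1: the spectral edges.* Write $Y=G\Sigma^{1/2}$, where $\Sigma=I+\vartheta uu^\top$ and $G$ is standard Gaussian. For unit $x$ and $w\in\Sigma^{1/2}\mathbb S^{d-1}$, compare $x^\top Gw$ with $|w|\langle g_1,x\rangle+\langle g_2,w\rangle$, where $g_1,g_2$ are independent standard Gaussian vectors. The mean squared increments of the second process exceed those of the first by
$$(|w|-|w'|)^2+2\big(|w||w'|-\langle w,w'\rangle\big)\big(1-\langle x,x'\rangle\big)\ge0 .$$
By Sudakov–Fernique,
$$\mathbb E\|Y\|\le\max_{0\le a\le1}\Big(\sqrt{n(1+\vartheta a^2)}+\sqrt{d(1-a^2)}\Big)+C\le\sqrt n+\sqrt d+C .$$
The last step uses $\sqrt{1+s}\le1+s/2$ and $\vartheta\sqrt n\le\sqrt d$. Gaussian concentration and Lemma A.2 now give, with probability $1-e^{-cd}$,
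$$-4\le\eta_j\le x_*-\delta\quad\text{for all }j.\tag{3}$$

*Step 2: the resolvent.* Let $\Psi=\frac1d\sum_j1/\max\{x_*-\eta_j,\delta\}$. Each summand is a $C/\sqrt d$-Lipschitz function of a singular value of $Y$. Hence $\Psi$ is $C/\sqrt d$-Lipschitz in $G$.

Since $Y^\top Y-G^\top G$ has rank at most $2$, Lemma A.3 gives $\mathbb E\Psi=t/(1+t\sqrt\gamma)+o(1)$. The error is uniform in $n$ and $\vartheta$, as one sees by passing to subsequences along which $d/n$ converges. Also
$$\frac t{1+t\sqrt\gamma}-b\ge\frac{t-\sqrt{\lambda'_*}}4>0 .$$
So $\Psi\ge b$ with probability $1-e^{-cd}$. Let $\mathcal G$ be the set where this inequality and (3) hold. On $\mathcal G$ we have $\|y\|^2\le5n$.

*Step 3: comparison with a Gaussian.* We use the classical comparison between spherical and Gaussian models (Berlin and Kac, 1952). Fix $y\in\mathcal G$. By continuity, some $x\ge x_*$ satisfies $\frac1d\operatorname{tr}(xI-H)^{-1}=b$. Let $g\sim\mathcal N(0,\Gamma)$, where $\Gamma=(db\,(xI-H))^{-1}$.

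Then $\operatorname{tr}\Gamma=1$, and by (3) the condition number of $\Gamma$ is at most $1+8/\delta$. All its eigenvalues are therefore of order $1/d$. So $|g|^2$ has mean $1$, standard deviation of order $d^{-1/2}$, and Berry–Esseen error $O(d^{-1/2})$. For a large constant $L$, the event $\big||g|^2-1\big|\le L/d$ thus has probability at least $d^{-1/2}$.

Given $|g|=R$, the direction $g/|g|$ has density proportional to $\exp(\frac12R^2db\,u^\top Hu)$. If $|R^2-1|\le L/d$, this density is within a factor $e^{4L}$ of the posterior. Put $A=D^\top y$, so that $\|A\|_F^2\le5n$ and $|D^\top\psi(yu)|^2/\lambda'\le(d/n)|Au|^2$. The expectation in the lemma is then at most
$$e^{4L}\sqrt d\ \mathbb E\exp\big(2c\,(d/n)\,|Ag|^2\big).$$
Now $|Ag|^2$ is $\|A\|_F^2$ times a convex combination of squares of centered Gaussians, each of variance at most $C/d$. By Jensen's inequality, the last expectation is at most $2$ for small $c$. Finally, $2e^{4L}\sqrt d\le d$. ∎

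### A.3 Proof of Lemma 2.2

By the rectangle property of protocols, $\mathbb P(\pi\mid X)=\prod_ia_{\pi,i}(X_i)$, with $0\le a_{\pi,i}\le1$. Appending a bit changes only the speaker's factor. Define the smooth positive functions
$$h_{\pi,i}(y)=\mathbb E\,a_{\pi,i}(\sigma y+\tau W_i).$$
Then $\mathbb P(\pi\mid u,Y)=\prod_ih_{\pi,i}(Y_i)$. Differentiating the Gaussian density gives $\nabla_yh_{\pi,i}(y)=\frac\sigma\tau\mathbb E[W_i\,a_{\pi,i}(\sigma y+\tau W_i)]$. Hence
$$Z_{r,i}=\nabla_y\log h_{\Pi_r,i}(Y_i).$$
So $Z_{r,i}$ depends only on $(Y_i,\Pi_r)$, and it changes only when machine $i$ speaks. Each $Z_{r,i}$ is a martingale by definition, and $\psi(Y_iu)$ is $\mathcal F_0$-measurable. This proves the claims about $D_r$ and $\Delta S_r$.

**The score.** We have $p_\pi(u)=\prod_i\mathbb E\,h_{\pi,i}(\sqrt\vartheta\,z_iu^\top+G_i)$, where $z_i\in\mathbb R^n$ holds the latent variables and $G_i$ is standard Gaussian. The Euclidean gradient of the $i$-th factor is
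$$\sqrt\vartheta\ \mathbb E\big[\nabla_yh_{\pi,i}(Y_i)^\top z_i\mid u\big].$$
Our choice of $\psi$ is exactly the one for which
$$\sqrt\vartheta\ \mathbb E[z_i\mid Y_i,u]=\psi(Y_iu).\tag{4}$$
Therefore $\nabla\ell_r$ is the projection of $\mathbb E[S_r\mid u,\Pi_r]$ onto $u^\perp$. Jensen's inequality gives the first bound.

**The budget.** Let $W$ be a standard Gaussian vector, let $0\le a\le1$ have mean $q=\mathbb Ea(W)>0$, and put $\mu=\mathbb E[Wa(W)]/q$. By Jensen's inequality,
$$e^{|\mu|^2}\le\mathbb E\big[a(W)e^{\langle\mu,W\rangle}\big]/q\le e^{|\mu|^2/2}/q,$$
so $|\mu|^2\le2\log(1/q)$. Apply this to $(W_i)_i$, conditionally on $(u,Y)$:
$$\sum_i\|Z_{r,i}\|_F^2\le\frac2{\tau^2}\log\frac1{\mathbb P(\Pi_r\mid Y)} .$$
There are at most $2^B$ transcripts. So the logarithm has mean at most $B\log2$, and it exceeds $B\log2+s$ with probability at most $e^{-s}$. The tail bound gives $\mathbb E\|D_r\|_F^8\le CB^4$. Orthogonality of martingale increments gives
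$$\sum_r\mathbb E\|D_r\|_F^2=\sum_i\mathbb E\|Z_{B,i}\|_F^2\le CB .\qquad∎$$

### A.4 Proof of Lemma 2.3

Fix $r$ and a machine $i$. Let
$$\ell_r^{\,i}=\sum_{s\le r:\ i_s=i}(\ell_s-\ell_{s-1})$$
be the part of $\ell_r$ contributed by machine $i$. The speaker $i_s$ is determined by $\Pi_{s-1}$, and $\mathbb E[e^{-(\ell_s-\ell_{s-1})}\mid u,\Pi_{s-1}]=1$. Hence $\mathbb Ee^{-\ell^{\,i}_{r-1}}=1$, and
$$\mathbb P\big(\ell^{\,i}_{r-1}<-20\log N\big)\le N^{-20}.\tag{5}$$

**A reference law.** Define a law $\mathbb Q$ for $(u,Y_i,\Pi_r)$ as follows. The pair $(u,Y_i)$ has its true law. From a partial transcript $\pi$, the one-bit extension $\pi'$ is drawn with probability

- $h_{\pi',i}(Y_i)/h_{\pi,i}(Y_i)$, if machine $i$ speaks at $\pi$;
- $\bar p_{\pi'}/\bar p_\pi$, otherwise.

Under $\mathbb P$, given $(u,Y_i)$, the first probability is the same and the second is $p_{\pi'}(u)/p_\pi(u)$. Therefore $d\mathbb P/d\mathbb Q=\exp(\ell_r-\ell_r^{\,i})$. On $\{i_r=i\}$, this equals $\exp(\ell_{r-1}-\ell^{\,i}_{r-1})$.

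Under $\mathbb Q$, the vector $u$ is independent of $\Pi_r$ given $Y_i$. Put
$$V_r=\frac{c\,|\Delta S_r|^2}{\lambda'\,\|D_r\|_F^2},$$
with $c$ from Lemma A.4 and $V_r=0$ if $D_r=0$. On $\{i_r=i\}$, the matrix $D_r$ is a function of $(Y_i,\Pi_r)$. So Lemma A.4 gives
$$\mathbb E\Big[\mathbf 1\{i_r=i,\,Y_i\in\mathcal G\}\,e^{V_r-\ell_{r-1}+\ell^{\,i}_{r-1}}\Big]=\mathbb E_{\mathbb Q}\Big[\mathbf 1\{i_r=i,\,Y_i\in\mathcal G\}\,e^{V_r}\Big]\le d\le N .\tag{6}$$

**The good event.** Apply Markov's inequality to (6) at level $N^{21}$. Combine it with (5) and with $\mathbb P(Y_i\notin\mathcal G)\le e^{-cd}\le N^{-20}$. Then take a union bound over the at most $N^2$ machines. Outside an event $\mathcal B_r$ of probability at most $3N^{-18}$,
$$Y_{i_r}\in\mathcal G\qquad\text{and}\qquad V_r\le\ell_{r-1}+K .$$
The second condition gives the first term of the minimum in the lemma. Since $|\psi(x)|\le\vartheta|x|$, the first condition gives
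$$|\Delta S_r|^2\le C\vartheta^2n\,\|D_r\|_F^2\le C\lambda d\,\|D_r\|_F^2,$$
which is the second term.

**The error.** Set $\mathrm{err}_r=|\Delta S_r|^2\mathbf 1_{\mathcal B_r}$. We have $|\Delta S_r|\le\vartheta\|D_r\|_F\max_i|Y_iu|$ and $\mathbb E|Y_iu|^8\le Cn^4$. Since $\vartheta^2n\le d$ and $m\le B$, Cauchy–Schwarz and Lemma 2.2 give $\mathbb E|\Delta S_r|^4\le Cd^2B^3$. By Cauchy–Schwarz again,
$$\sum_r\mathbb E\,\mathrm{err}_r\le Cd\,B^{5/2}N^{-9}\le CN^{-3}\le1 .\qquad∎$$

### A.5 Proof of Lemma 2.4

We would like to stop the protocol when $\ell_r$ reaches $\Lambda$. A hard threshold is not differentiable in $u$, so we randomize it. Let $U_1,\dots,U_B$ be independent uniform variables on $[0,1]$, independent of everything else. Define
$$\phi_r=\frac1{1+e^{\Lambda-\ell_r}},\qquad J_r=\mathbf 1\{U_r\le\phi_r\}.$$
Let $T$ be the first $r\ge1$ with $J_r=1$, or $T=B$ if there is none. The stopped output is $O=(\Pi_T,J_T)$. It takes finitely many values, and each has a probability that is smooth and positive in $u$.

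**Lower bound on $I(u;O)$.** By a change of measure and (2),
$$\mathbb P\big(\langle\hat u,u\rangle^2\ge\rho,\ \ell_B<\Lambda\big)\le2e^{\Lambda-\rho d/2}\le2e^{-K}.$$
The probability that $J_r=1$ for some $r$ with $\ell_r<\Lambda/2$ is at most $Be^{-\Lambda/2}\le N^{-18}$. If this does not happen and $\ell_B\ge\Lambda$, then $\ell_T\ge\Lambda/2$. Hence $\mathbb P(\ell_T\ge\Lambda/2)\ge0.4$.

If instead $u$ and $O$ are drawn independently from their marginals, the same event has probability at most $e^{-\Lambda/2}$. This is Markov's inequality for $p_\pi(u)/\bar p_\pi$. The data processing inequality now gives
$$I(u;O)\ge0.4\cdot\frac\Lambda2-\log2\ge\frac\Lambda8.\tag{7}$$

**Upper bound on $I(u;O)$.** Apply Lemma A.1, with $\Phi=0$, to each function $u\mapsto\mathbb P(o\mid u)$, and sum over $o$:
$$I(u;O)\le\frac1d\,\mathbb E\big|\nabla\log\mathbb P(O\mid u)\big|^2 .$$
The likelihood is $\mathbb P(O\mid u)=p_{\Pi_T}(u)\prod_{r\le T}\phi_r^{J_r}(1-\phi_r)^{1-J_r}$. So, with $O$ held fixed,
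$$\nabla\log\mathbb P(O\mid u)=\nabla\ell_T+\sum_{r\le T}(J_r-\phi_r)\nabla\ell_r .$$
Given $(u,\Pi_B)$, the terms $\mathbf 1\{r\le T\}(J_r-\phi_r)\nabla\ell_r$ are martingale differences. The second moment of their sum is thus at most
$$\mathbb E\sum_{r\le T}\phi_r|\nabla\ell_r|^2=\mathbb E\sum_{r\le T}J_r|\nabla\ell_r|^2\le\mathbb E|\nabla\ell_T|^2 .$$
The event $\{T=r\}$ is determined by $u$, $\Pi_r$ and the independent variables $U_s$. So Lemma 2.2 gives $\mathbb E|\nabla\ell_T|^2\le\mathbb E|S_T|^2$. Since $T$ is a stopping time once the $U_s$ are added to $\mathcal F_0$,
$$I(u;O)\le\frac4d\,\mathbb E|S_T|^2=\frac4d\sum_r\mathbb E\big[\mathbf 1\{r\le T\}\,|\Delta S_r|^2\big].\tag{8}$$

For $r\ge2$, the event $\{r\le T\}$ requires $J_{r-1}=0$. Given $\mathcal F_B$, this has probability $1-\phi_{r-1}\le\min\{1,e^{\Lambda-\ell_{r-1}}\}$. For $r=1$, that minimum equals $1$. Combining (7) and (8) proves the lemma. ∎

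### A.6 Proof of Theorem 2.5

Take $N=d/\lambda$. We may assume $B\le N^2$ and $\rho d\ge4eK$, since otherwise the claim is immediate. For every $\ell\in\mathbb R$,
$$(\ell^++K)\int_K^\infty\frac{\min\{1,e^{\Lambda-\ell}\}}{\Lambda^2}\,d\Lambda\le5.\tag{9}$$
Indeed, if $\ell\le2K$, the left side is at most $3$. If $\ell>2K$, the range $\Lambda\ge\ell/2$ contributes at most $3$, and the rest contributes at most $\frac32\ell e^{-\ell/2}/K\le2$.

Insert Lemma 2.3 into Lemma 2.4, divide by $\Lambda^2$, and integrate over $[K,\rho d/4]$. By (9) and Lemma 2.2,
$$\frac d{32}\log\frac{\rho d}{4K}\le5C\lambda\sum_r\mathbb E\|D_r\|_F^2+1\le C'\lambda B+1 .$$
The logarithm is at least $1$, so the additive constant can be absorbed. ∎

### A.7 Proof of the lower bound in Theorem 2.6

Theorem 2.5 with $\rho=1/2$ gives $B\ge cd\log d/\lambda$, because $\log(d/\lambda)\le2\sqrt d$. It remains to show $B\ge cd/(\lambda\varepsilon)$.

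Take $N=d/(\lambda\varepsilon)$. Again we may assume $B\le N^2$. Lemmas 2.2 and 2.3 give
$$\mathcal I:=\mathbb E|\nabla\ell_B|^2\le\mathbb E|S_B|^2\le C\lambda dB+1 .$$
Let $\beta$ be the angle between $u$ and $\hat u$, and let $V=\mathbb E\cot^2\beta$. This is finite, since each posterior density is bounded. The accuracy guarantee gives $V\ge1/(4\varepsilon)\ge1/2$.

For fixed $\hat u$, the function $\log\sin\beta$ has gradient norm $|\cot\beta|$ and spherical Laplacian $(d-3)\cot^2\beta-1$. Integrate by parts against each $p_\pi(u)$ and sum over complete transcripts. The boundary terms at $\pm\hat u$ vanish because $d>3$. By Cauchy–Schwarz,
$$(d-5)V\le(d-3)V-1\le\sqrt{V\mathcal I}.$$
Hence $\mathcal I\ge(d-5)^2/(4\varepsilon)$, and the claim follows. ∎

## B Proofs of the upper bounds in Section 2

### B.1 Technical Lemmas

Suppose $\|M_i\|\le R$ for $i\le m'$, and let $M$ be the average of these matrices. In one `Step`, each machine writes an integer vector of $\ell_1$ norm at most $d+dR/(\zeta\sqrt{m'})$. An integer $k$ costs $|k|+2$ bits. So each message has length at most
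$$d\,\big(3+R/(\zeta\sqrt{m'})\big).\tag{10}$$

The average of the rounded vectors is $Mv+\xi$. Given the data and the past, the coordinates of $\xi$ are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $\zeta^2/(4d)$. Therefore, for any unit vector $e$ determined by the data,
$$\mathbb P(|\xi|>2\zeta)\le e^{-d},\qquad\mathbb P\big(|\langle\xi,e\rangle|>\zeta s/\sqrt d\big)\le2e^{-2s^2}.\tag{11}$$

**Lemma B.1.** Fix $q,a_*\in(0,1)$. Suppose the symmetric matrix $M$ has top eigenvalue $\mu\ge1/2$, with unit eigenvector $e$, and its other eigenvalues lie in $[-q\mu,q\mu]$. There are $\zeta$ and $C$, depending only on $q$ and $a_*$, such that $\lceil C\log d\rceil$ steps from a uniform start give $|\langle v,e\rangle|\ge a_*$ with probability at least $0.95$.

*Proof.* Let $a_t=|\langle v_t,e\rangle|$. Divide each update by $\mu$, which at most doubles the noise $\xi_t$. By (11), with probability at least $0.95$ we have $a_0\ge\alpha_0:=0.01/\sqrt d$ and, at every step $t\geq0$ of the run,
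$$|\xi_t|\le4\zeta,\qquad|\langle\xi_t,e\rangle|\le2\zeta(t+3)/\sqrt d .$$
The function
$$\varphi(a)=\frac a{\sqrt{a^2+q^2(1-a^2)}+4\zeta}$$
is increasing. There is $\omega\in(0,1/3)$ such that $\varphi(a)\ge(1+3\omega)a$ on $[0,a_*]$ for all small enough $\zeta$.

Put $\alpha_t=\min\{a_*,(1+\omega)^t\alpha_0\}$. For small $\zeta$, the noise bounds imply $|\langle\xi_t,e\rangle|\le\omega\alpha_t$ for every $t$. So if $a_t\ge\alpha_t$, then
$$a_{t+1}\ge(1-\omega)\varphi(a_t)\ge(1-\omega)(1+3\omega)\alpha_t\ge\alpha_{t+1}.$$
By induction, $a_t\ge a_*$ after $O(\log d)$ steps. ∎

### B.2 Proof of the upper bound in Theorem 2.6

By Lemma A.2 and a union bound, with probability $1-o(1)$ every machine used has $\|M_i\|\le R:=C/\sqrt\lambda$. Then no matrix is replaced by $0$.

Apply Lemma A.2 also to the pooled samples in lines 2 and 3 of Algorithm 1. For a large enough constant in the number of machines, the two averages satisfy $\|M-uu^\top\|\le0.1$ and $\|M-uu^\top\|\le0.1\sqrt\varepsilon$, respectively.

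In line 2, this gives $\mu\ge0.9$ and $\langle e,u\rangle^2\ge0.8$, and we may take $q=1/9$. Lemma B.1 with $a_*=0.99$ then gives $|\langle v,u\rangle|\ge1/2$.

In line 3, by (11), the average is $\langle u,v\rangle u$ plus a vector of norm at most $0.3\sqrt\varepsilon$. The sine of its angle with $u$ is therefore at most $0.6\sqrt\varepsilon$. The total failure probability is below $0.1$.

By (10), every message has $O(d)$ bits. There are $O(\lambda^{-1}(\log d+\varepsilon^{-1}))$ messages. ∎

### B.3 Proof of Corollary 2.7

We use the following result of Baik and Silverstein (2006) and Paul (2007). Take $k$ samples from the spiked covariance model, with $d/k\to\gamma\in(0,1)$ and fixed $\theta>\sqrt\gamma$. Then, in probability:

- the top sample eigenvalue tends to $(1+\theta)(1+\gamma/\theta)$;
- the second tends to the strictly smaller value $(1+\sqrt\gamma)^2$;
- the squared overlap of the top eigenvector with $u$ tends to $(1-\gamma/\theta^2)/(1+\gamma/\theta)>0$.

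Suppose $1/m<\lambda_\infty<1$. The lower bound is Theorem 2.5. For the upper bound, the result above applies to the pooled sample. Run Lemma B.1 with $M_i=X_i^\top X_i/n$ and $a_*$ close to $1$. These matrices are positive semidefinite and have bounded norm with probability $1-o(1)$; the protocol aborts otherwise. By (10), the cost is $O(d\log d)$.

Suppose $\lambda_\infty>1$. The result above applies to a single machine. That machine writes the point nearest to its top eigenvector in a net of small constant radius, which takes $O(d)$ bits. Conversely, a $B$-bit protocol with fixed public coins has at most $2^B$ outputs. So (2) requires $2^{B+1}e^{-\rho d/2}\ge1/2$, and $B=\Omega(d)$. ∎

## C Proofs for Section 3

The function $\psi(x)=\sqrt\vartheta\tanh(\sqrt\vartheta x)$ satisfies (4), is odd, and is $\vartheta$-Lipschitz. We also have $\mathbb E|Y_iu|^8\le Cn^4$. Sections A.3–A.7 use only these properties and Lemma A.4. Section B.2 uses the data distribution only through Lemma A.2, which covers mixtures. So Theorem 3.2 follows once we prove Lemma A.4 for mixtures.

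**The Hessian.** Drop the index $i$. The posterior density at $v\in\mathbb S^{d-1}$ is proportional to $e^{\Phi(v)}$, where
$$\Phi(v)=\sum_{j=1}^n\log\cosh x_j,\qquad x=\sqrt\vartheta\,Yv .$$
The spherical Hessian is the Euclidean Hessian restricted to $v^\perp$, minus the radial derivative times the identity. Its largest eigenvalue is thus at most $\vartheta\|Y\|^2-\sum_jx_j\tanh x_j$.

Let $f(s)=\min\{|s|,s^2\}$, which is $2$-Lipschitz, and put $F(v)=|f(\sqrt\vartheta\,Yv)|$. Since $s\tanh s\ge s^2-f(s)^2$, that eigenvalue is at most
$$2\vartheta\,\|Y^\top Y-nI\|+F(v)^2.\tag{12}$$

**Bound on the first term.** By Lemma A.2 and $\vartheta n\le\sqrt{nd}$, we have $\|Y^\top Y-nI\|\le C\sqrt{nd}$ with probability at least $1-2e^{-d}$. On this event, $\|Y\|\le C\sqrt n$, and the first term of (12) is at most $C\sqrt{\lambda'}\,d$.

**Bound on the second term.** Condition on $u$ and the labels, and fix $v$. The entries of $Yv$ are independent unit-variance Gaussians with means in $[-1,1]$. Hence $\mathbb EF(v)^2\le10\vartheta^2n$. By Gaussian concentration,
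$$\mathbb P\big(F(v)>\vartheta\sqrt{10n}+2s\sqrt\vartheta\big)\le e^{-s^2/2}.$$
Take a union bound over a $\sqrt\vartheta$-net of the sphere of size at most $(3/\sqrt\vartheta)^d$, with $s^2=2d\log(3/\sqrt\vartheta)+2d$. When $\|Y\|\le C\sqrt n$, the function $F$ is $C\sqrt{\vartheta n}$-Lipschitz in $v$. So, outside a further event of probability $e^{-d}$,
$$\sup_vF(v)^2\le C\big(\vartheta^2n+\vartheta d\log(3/\vartheta)\big)\le C(\lambda')^{1/4}d .$$
The last step uses $\vartheta\le\sqrt{\lambda'}$. The constants in both bounds are absolute.

**Completing the proof.** Let $\mathcal G$ be the set of matrices $y$ for which $\|y\|\le C\sqrt n$ and (12) is at most $d/4$ for every $v$. For small enough $\lambda_*$, it has probability at least $1-3e^{-d}$.

Fix $y\in\mathcal G$ and a unit vector $e\in\mathbb R^n$. The function $v\mapsto\langle e,\psi(yv)\rangle$ is odd and $C\vartheta\sqrt n$-Lipschitz. The posterior is even, so this function has mean zero. By Lemma A.1, it is sub-Gaussian with variance proxy $C\vartheta^2n/d=C\lambda'$.

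If $D$ has singular values $s_j$ and left singular vectors $e_j$, then
$$|D^\top\psi(yv)|^2=\sum_js_j^2\,\langle e_j,\psi(yv)\rangle^2 .$$
When $\sum_js_j^2\le1$, Jensen's inequality bounds the expectation in Lemma A.4 by $2\le d$ for small $c$. This proves Lemma A.4 for mixtures, and hence Theorem 3.2. ∎
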